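# Online Service Placement under Exact Storage Capacities: A Competitive Ratio Polylogarithmic in the Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge computing (MEC), services are stored at base stations whose coverage overlaps and whose storage is limited. We study online integral placement on $M$ stations with integer service sizes and capacities at most $R$. Download prices lie within a factor $\beta$ of each other. Running costs are nonnegative and additive over services, but otherwise arbitrary, so there is no shared bandwidth constraint. We prove that some randomized algorithm never exceeds a capacity and is $O(\beta M^6\log^{11}(2MR))$-competitive against an oblivious adversary, without look-ahead. For arbitrary coverage, the earlier bounds known to us are at least linear in $R$, even for fixed $M$. Our proof establishes existence and gives no efficient implementation. We also prove two lower bounds for two stations: $\Omega(\min\{R,\sqrt\beta\})$ in this model, and $\Omega(R)$ if an exact shared bandwidth constraint is added.

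## I. Introduction

### A. Background and Motivations

An MEC operator stores services at small-cell base stations (SBSs) and sends each request to a station that holds the requested service. Demand changes, downloads are costly, and storage is finite. With one station this is caching, where randomization gives a competitive ratio logarithmic in the capacity.

With overlapping stations, the decisions interact. Suppose that all stations are full and a new service must go to station 1. Room is made by moving another service to station 2, which displaces two smaller services, and so on. Whether a short chain of such moves exists depends on packing choices made much earlier.

Su, Wang, Zhou and Li [1] approach online placement by solving a fractional relaxation with look-ahead and rounding it. Their stated ratio grows with the largest quotient of download price to storage price. Their rounding analysis shows that marginals are preserved, but not that the rounded placement fits. Two basic questions remain.

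*Can an online algorithm keep an integral placement within every storage capacity and still have a ratio polylogarithmic in the capacity?*

*Which parameters of the network must the ratio depend on?*

### B. Methodology and Contributions

We answer both questions for integer sizes and running costs that are additive over services.

- *Upper bound.* There is a randomized $O(\beta M^6\log^{11}(2MR))$-competitive algorithm with exact storage capacities (Theorem 2). The ratio does not depend on the number of services, the number of users, the horizon or the storage prices.
- *Exchange method.* We do not round a relaxation. We move a hidden offline solution towards a random sample through exchanges that preserve every load exactly. The cost of finding the right sample online is bounded by mutual information.
- *Lower bounds.* Polynomial dependence on $\beta$ is necessary (Theorem 3). Together with known bounds, this shows that for $M\ge2$ and $\beta\le R^2$ the optimal ratio is polynomially related to $\beta M\log(2R)$. Theorem 3 also shows that the exact bandwidth constraint of [1], which we omit, rules out such a guarantee.

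## II. Literature Review

The algorithm of [1] builds on regularization with look-ahead, due to Shi et al. [2]. Bhattacharya et al. [3] obtain a logarithmic ratio for time-varying covering and packing constraints. Their solutions are fractional and exceed the packing constraints by a factor $1+\varepsilon$.

For one station, Fiat et al. [4] show that the randomized ratio of paging is $\Theta(\log R)$. Adamaszek et al. [5] extend the upper bound to arbitrary sizes and prices.

The closest work on overlapping coverage is the slot-heterogeneous paging of Chrobak et al. [6]. There, a request names a unit-size page and a subset of the $k$ cache slots. They prove a randomized lower bound of $\Omega(k)$ in general, and an upper bound of $O(\log k)$ for laminar families of bounded height. For general families, Hwang [7] obtains $(k+1)\ln(2k)$, which is $O(MR\log(2MR))$ in our terms. General task-system algorithms [8] also handle sizes and running costs, with a ratio quadratic in the logarithm of the number of placements. Already for three stations with arbitrary coverage, we know of no earlier bound sublinear in $R$. Theorem 2 gives $O(M^6\log^{11}(2k))$ whenever the slots form $M$ classes and every requestable set is a union of classes.

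Several of our tools are known. Kesselheim et al. [9] develop minimax as a route to competitive upper bounds, mainly for fractional problems. Lemma 1 is a form of the Blum–Burch combination of online algorithms [10], which Hwang [7] also applies recursively. Revealing random coordinates to reduce correlations, known as *pinning*, comes from [11], [12]. We also use Marton's transportation inequality [13]. Our lower bounds combine the vertex-cover requests of Gupta et al. [14] with codes, as used by Bienkowski et al. [15].

## III. System Model and Problem Definition

### A. The MEC network

SBS $m\in[M]$ has integer capacity $1\le R_m\le R$. Service $k\in[K]$ has positive integer size $r_k$. A placement $x$ gives each service a set $x_k\subseteq[M]$ of hosts. It is *feasible* if
$$\sum_{k:\,m\in x_k}r_k\le R_m\qquad\text{for all }m.$$
All stations start empty.

### B. Cost Structure

***Running cost.*** In slot $t$, service $k$ costs $f_{t,k}(x_k)\in[0,\infty]$. These functions are arbitrary, except that each slot admits a feasible placement of finite cost. For example, storage prices $l_{m,k}$, demands $\lambda_{i,k}(t)$ and communication costs $d_{m,i}$ give
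$$f_{t,k}(\mathcal S)=\sum_{m\in\mathcal S}l_{m,k}+\sum_{i:\,\lambda_{i,k}(t)>0}\lambda_{i,k}(t)\min_{m\in\mathcal S}d_{m,i}.$$
Here $d_{m,i}=\infty$ if SBS $m$ does not cover user $i$.

***Placement cost.*** Downloading service $k$ to SBS $m$ costs $b_{m,k}$. After scaling, $1\le b_{m,k}\le\beta$. Eviction is free.

### C. Problem definition

In each slot the algorithm sees the current running costs and then chooses a feasible placement. The input is fixed in advance. We compare the algorithm's expected total cost with the offline optimum OPT under the same capacities.

The core of the problem is the following *selection game*. There are $n=2^\ell\ge2$ items and a set $Q$ of $q$ states, with loads $v:Q\to\mathbb Z_{\ge0}^M$. The load of a tuple is the sum of the loads of its entries. Put
$$\Omega=\{x\in Q^n:v(x)\le(R_1,\dots,R_M)\},\qquad w=\prod_m(R_m+1),\qquad h=\ln(enqw).$$
Let $d$ denote Hamming distance, and $\mathrm{Ball}(Z,\sigma)$ the closed ball of radius $\sigma$ around $Z$.

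A request is a box $A_t=\prod_kA_{t,k}$, where $A_{t,k}\subseteq Q$ lists the states *available* to item $k$. A *path* is a sequence of points $x(t)\in A_t\cap\Omega$. Its cost is $\sum_{t\ge2}d(x(t-1),x(t))$. A request sequence is *admissible* if it has a path of cost less than $n$.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, all in nats. Constants in $O(\cdot)$ are absolute.

### D. Basic idea

***Step 1.*** Section IV serves every admissible sequence online at expected cost $O(nh^5\ell^6)$, however long the sequence is.

***Step 2.*** Section V cuts a placement instance into phases and encodes each phase as an admissible sequence with $n=O(MR)$.

## IV. Online Algorithm for the Selection Game

### A. Online Exchange Algorithm

**1) Motivation**

By minimax, we may assume that the requests come from a known distribution. Imagine an adviser who knows the future. In each episode of time, the adviser names a centre and a radius such that some feasible *witness path* stays in that ball. The advice can be dispensed with at a price governed by the radius times the information that the advice carries about the episode. As episodes are subdivided, we must therefore shrink the radius while revealing little.

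**2) Building Blocks**

A *partial strategy* is a randomized online strategy that may quit instead of serving a request. Quitting has infinite cost.

***Lemma 1.*** Let finitely many partial strategies $\theta$ stay in a common set of diameter at most $\Delta$. Let $\pi$ be a distribution on them and let $\varepsilon>0$. There is a partial strategy that stays in the same set and, for every input and every distribution $\nu$, has expected cost at most
$$(1+\varepsilon)\Big(\mathbb E_{\theta\sim\nu}\,\mathbb E\,\mathrm{cost}(\theta)+\frac\Delta\varepsilon\mathrm{KL}(\nu\|\pi)\Big).$$

*Proof.* See Appendix A. ∎

***Lemma 2.*** There is a partial strategy $\mathrm{STATIC}(Z,\sigma)$ that stays in $\mathrm{Ball}(Z,\sigma)$. Its expected cost is $O(h\ell^2\sigma)$ whenever a single point of $\mathrm{Ball}(Z,\sigma)\cap\Omega$ lies in all requests.

*Proof.* See Appendix B. ∎

Let $s$ be the least power of two with $s\ge4096h$. For $U,\tilde U\in\Omega$ and a set $B$ of items, a *hybrid* is a tuple $y\in\prod_{k\in B}\{U_k,\tilde U_k\}$ with $v(y)=v(U_B)$. Let $\mathrm{res}_B$ be the least distance from a hybrid to $\tilde U_B$.

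***Lemma 3.*** Let $\sigma$ be a power of two with $2s^2<\sigma\le n$, and let $U$ be a random point of $\mathrm{Ball}(Z,\sigma)\cap\Omega$. Assign the items independently and uniformly to $G=\sigma/s$ groups $B_1,\dots,B_G$. Choose $j$ uniformly in $[s]$ and put $S=B_1\cup\dots\cup B_j$. Draw $\tilde U$ afresh from the law of $U$ given $(S,U_S)$. Then
$$\mathbb E\sum_{i=1}^G\mathrm{res}_{B_i}\le\sigma/16.$$

*Proof.* See Appendix C. ∎

**3) Algorithm Design**

Fix a horizon $T$ and a distribution on admissible sequences $A=(A_1,\dots,A_T)$. Append a constant end marker $A_{T+1}$. For each $A$, fix a path $X$ of cost less than $n$, and let $J(t)$ be its cost up to time $t$.

Choose points $x^0,\dots,x^{n-1}\in Q^n$ such that consecutive points differ in at most one item and $X(t)=x^{J(t)}$. The *column* of item $k$ is $Y_k=(x_k^0,\dots,x_k^{n-1})$. Columns do not record the times of moves. A column with $c$ changes has a prefix description of length $(1+c)\ln(2qn)$, so
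$$\sum_kH(Y_k)\le2nh.\tag{1}$$

Consider the binary tree of dyadic ranges of $\{0,\dots,n-1\}$. Each node $u$ receives a random episode $\mathcal T_u=[a_u,b_u)$, a centre $Z_u$, a radius $\sigma_u\in\{0,1,2,4,\dots,n\}$ and a witness path $W_u$ on $\mathcal T_u$. The root receives $[1,T+1)$, a fixed centre, radius $n$ and the path $X$.

A node with an empty episode is given radius zero. A node of radius zero is *idle*, and its descendants have empty episodes.

Every other internal node produces advice $\Theta_u$ by Algorithm 1. Let $\mathcal G_u$ consist of $A_{\le a_u}$ and the advice of the proper ancestors of $u$. The parameter $\Lambda\ge1$ is fixed later. All random choices are independent, except that nodes of equal depth share the marks in line 1. We omit the subscript $u$.

> **Algorithm 1: Advice at a node**
>
> 1. Give each item a uniform mark in $[0,1]$, and let $P(\rho)$ be the set of items with mark at most $\rho$. Put $P^*=P(\Lambda/\sigma)$ and $P=P(\rho)$, with $\rho$ uniform in $[0,\Lambda/\sigma]$.
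> 2. Put $U=W(a)$. If $\sigma>2s^2$, draw groups and $S$ as in Lemma 3. Otherwise use singleton groups and $S=[n]$.
> 3. Draw $(\tilde X,\tilde U)$ afresh from the law of $(X(a),U)$ given $\mathcal H=(\mathcal G,J(a),P,Y_P,S,U_S)$.
> 4. Let $F$ be the set of items $k$ for which $W_k$ is not constant on $\mathcal T$, or $\tilde U_k$ is not available throughout $\mathcal T$. In each group disjoint from $F$, replace $W$ by a hybrid closest to $\tilde U$. Call the result $\hat W$, and put $\delta=\max_{t\in\mathcal T}d(\hat W(t),\tilde U)$.
> 5. If $\delta\le\sigma/2$, put $Z'=\tilde U$ and $W'=\hat W$, and let $\sigma'$ be the least allowed radius that is at least $\delta$. Otherwise put $(Z',W',\sigma')=(Z,W,\sigma)$.
> 6. Cut $\mathcal T$ greedily into maximal *rounds*, each served by a single point of $\mathrm{Ball}(Z',\sigma')\cap\Omega$. Let $\gamma$ index the first round in which $J$ is in the upper half of the node's range, or the last round if there is none.
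> 7. Give the rounds before $\gamma$ to the left child and those after $\gamma$ to the right child. Both inherit $Z'$, $W'$ and $\sigma'$.
> 8. Output $\Theta=(J(a),P^*,Y_{P^*},P,S,U_S,\tilde X,\tilde U,\sigma',\gamma)$.

The following invariants hold at nodes with nonempty episodes.

- **(I1)** $J(t)$ lies in the range of $u$ for all $t\in\mathcal T_u$.
- **(I2)** $W_u(t)\in A_t\cap\Omega\cap\mathrm{Ball}(Z_u,\sigma_u)$ for all $t\in\mathcal T_u$.
- **(I3)** In $W_u$, each item $k$ either follows $X$, or stays at a state $\tilde X_{p,k}$ drawn at a proper ancestor $p$ and available throughout $[a_p,b_u)$.

Invariant (I1) holds because $J$ is nondecreasing. Invariant (I2) holds because line 4 preserves loads and uses only available states.

For (I3), note that $\mathcal G_u$ determines the ancestors' samples and their availability up to time $a_u$. Hence the relation that (I3) imposes on $(X(a_u),U)$ also holds for the copy drawn in line 3. For every $k$,
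$$\tilde U_k=\tilde X_{p,k}\ \text{ for some }p\text{ equal to or above }u,\text{ and this state is available on }[a_p,a_u].\tag{2}$$
Line 4 uses $\tilde U_k$ only if it is available on all of $\mathcal T_u$. So (I3) passes to the children.

In particular, a witness moves only when $X$ does. It is therefore constant at a leaf. Also, $J$ strictly increases from the start of one round to the start of the next, so $\gamma\le n$. The end of a round is recognized on seeing the next request. Thus $\mathcal G_u$ determines $Z_u$, $\sigma_u$ and a stopping rule for $b_u$.

The online strategy never sees the true advice. For each node and each possible value $g$ of $\mathcal G_u$, it is defined as follows.

> **Algorithm 2: Online strategy at $(u,g)$**
>
> 1. At an idle node, stay at $Z$, and quit if it fails a request. At any other leaf, run $\mathrm{STATIC}(Z,\sigma)$.
> 2. Otherwise form one partial strategy for each value $\theta$ of $\Theta$ that is possible given $g$. It runs the left child's strategy before round $\gamma$, $\mathrm{STATIC}(Z',\sigma')$ in round $\gamma$, and the right child's strategy afterwards. It quits if the required value of a child's $\mathcal G$ has probability zero.
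> 3. Combine these strategies by Lemma 1, with $\pi=\mathrm{Law}(\Theta\mid g)$, $\Delta=4\sigma$ and $\varepsilon=1/\ell$.

Since $d(\tilde U,Z)\le\sigma$, we have $\mathrm{Ball}(Z',2\sigma')\subseteq\mathrm{Ball}(Z,2\sigma)$. By induction, the strategy stays in $\mathrm{Ball}(Z,2\sigma)$ on every input. This justifies the choice of $\Delta$.

### B. Competitive Analysis

Let $O_u=A_{\le b_u}$. Let $\iota_u=I(\Theta_u;O_u\mid\mathcal G_u=g)$, evaluated at the realized $g$, with $\iota_u=0$ at idle nodes. Summing over internal nodes, define
$$\mathrm{Rad}=\sum_u\mathbb E\,\sigma_u,\qquad\mathrm{Inf}=\sum_u\mathbb E[\sigma_u\iota_u].$$
Both are finite. We bound the cost by these two quantities, and then bound each by the other.

***(1) Removing the advice.***

***Lemma 4.*** The root strategy has expected cost $O(h\ell^2\,\mathrm{Rad}+\ell\,\mathrm{Inf})$.

*Proof.* Let $V_u$ be the expected cost on $\mathcal T_u$ of the strategy at $(u,\mathcal G_u)$. At a leaf the witness is constant, so $V_u=O(h\ell^2)\,\mathbb E\sigma_u$.

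At an internal node with children $u_0,u_1$, apply Lemma 1 with $\nu=\mathrm{Law}(\Theta_u\mid\mathcal G_u,O_u)$. Given $\mathcal G_u$, the expected divergence is $\iota_u$. Round $\gamma$ costs $O(h\ell^2\sigma_u)$ by Lemma 2, and the two handovers cost at most $8\sigma_u$. Hence
$$V_u\le(1+1/\ell)\big(V_{u_0}+V_{u_1}+O(h\ell^2)\,\mathbb E\sigma_u+4\ell\,\mathbb E[\sigma_u\iota_u]\big).$$
The tree has depth $\ell$, and the radius of a leaf is at most that of its parent. Unrolling proves the claim. ∎

***(2) Bounding the radii.***

***Lemma 5.*** $\mathrm{Rad}=O(h\ell^2n+h\ell\,\mathrm{Inf}/\Lambda)$.

*Proof.* See Appendix D. ∎

The exchanges shrink the radius except in groups that meet $F$. Pinning the columns in $P$ keeps $F$ small on average.

***(3) Bounding the information.***

***Lemma 6.*** $\mathrm{Inf}=O(h^3\ell\,\mathrm{Rad}+h\ell^3\Lambda n)$.

*Proof.* See Appendix E. ∎

The pinned columns may have large entropy, but the disjoint episodes of one depth can reveal it only once. Given the auxiliary randomness, the rest of the advice has a short description.

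***(4) Obtaining the cost bound.***

**Theorem 1.** There is a randomized online algorithm that serves every finite admissible sequence at expected cost $O(nh^5\ell^6)$.

*Proof.* Lemmas 5 and 6 give an absolute constant $C\ge1$ such that, for every $\Lambda\ge1$,
$$\mathrm{Inf}\le C\big(h^4\ell^3n+h^4\ell^2\,\mathrm{Inf}/\Lambda+h\ell^3\Lambda n\big).$$
Take $\Lambda=2Ch^4\ell^2$. Then $\mathrm{Inf}=O(nh^5\ell^5)$ and $\mathrm{Rad}=O(nh^2\ell^4)$. Lemma 4 gives the stated cost for the chosen distribution. The strategy can quit only outside the support of that distribution. If it does, let it continue with arbitrary feasible points.

For fixed $T$ there are finitely many inputs and deterministic strategies. The minimax theorem therefore gives one randomized algorithm that meets the bound on all admissible sequences of length $T$. Shorter sequences are covered too, since they can be extended by repeating their last request.

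Finally, let $T\to\infty$. By diagonalization, along some subsequence the law of the output converges for every finite admissible input. The limit laws are consistent under taking prefixes, so they define an online algorithm with the same bound. ∎

## V. Online Service Placement Algorithm

### A. Algorithm design

Put $n_0=\sum_mR_m$. A feasible placement stores at most $n_0$ services. The *unit cost* of a schedule is its running cost plus the number of changes of the sets $x_k$. Starting from empty stations, evictions are no more numerous than downloads. Thus
$$\text{unit cost}\le2\cdot\text{true cost},\qquad\text{true cost}\le\beta M\cdot\text{unit cost}.\tag{3}$$

Let $n$ be the least power of two exceeding $9n_0$. Let $Q=\prod_m\{0,\dots,R_m\}\times\{0,1\}$, and let the load of a state be its first component.

> **Algorithm 3: One phase**
>
> 1. On seeing slot $t$, compute the least unit cost of serving the phase so far from a freely chosen initial placement. If it exceeds $n_0$, play a feasible placement of least running cost and close the phase.
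> 2. Otherwise split the slot into equal substeps, so that every finite running cost per substep is at most 1. Let $C(k,\mathcal S)$ be the running cost of $(k,\mathcal S)$ accumulated in the phase, including the current substep. An infinite cost counts as 1.
> 3. When $C(k,\emptyset)$ first reaches at least 1, *activate* service $k$ and assign it an unused item. Inactive services are stored nowhere. Unused items have only the state $(\mathbf 0,0)$ available.
> 4. In each substep, make available to the item of an active service $k$ those states $(r_k\mathbf 1_{\mathcal S},\lfloor C(k,\mathcal S)\rfloor\bmod2)\in Q$ with $f_{t,k}(\mathcal S)<\infty$. Pass this request to the phase's copy of the algorithm of Theorem 1, and read off a placement.
> 5. Among the placements obtained in the slot, play one of least running cost.

### B. Algorithm Analysis

**Theorem 2.** In the model of Section III, Algorithm 3 always plays a feasible placement. Its expected cost is at most $\alpha\,(\mathrm{OPT}+MR)$, where
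$$\alpha=O\big(\beta M^6\log^5(2R)\log^6(2MR)\big).$$

*Proof.* Consider any prefix of a phase that excludes the closing slot. It has a schedule $x^*$ of unit cost at most $n_0$.

*The requests are admissible.* At most $2n_0$ services are ever stored by $x^*$. Every other active service costs $x^*$ at least 1. So there are at most $3n_0$ active services, and the items suffice.

Let the active services follow $x^*$. Their time splits into at most $4n_0$ stretches with a constant host set. A stretch of running cost $c$ has at most $c+1$ parity changes. Activations, changes of hosts and parity changes thus cost at most $3n_0+n_0+5n_0<n$ in the game.

*The phase is cheap.* While the item of an active service keeps one state, the corresponding $\lfloor C\rfloor$ is constant, because $C$ grows by at most 1 per substep. Such a run has running cost at most 2. The number of runs is at most $n$ plus the cost in the game.

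Before activation, each service ever stored by $x^*$ costs less than 1. The other inactive services cost at most $n_0$ in total, since $x^*$ pays the same for them. Line 5 increases neither the running cost nor, by the triangle inequality, the movement.

Entering the phase and moving in its closing slot cost $O(n_0)$. Hence a phase has expected unit cost $O(n_0h^5\ell^6)$, apart from the running cost of its closing slot.

*Summation.* The running costs of all closing slots total at most OPT. By (3), at most $2\,\mathrm{OPT}/n_0$ phases are closed. Now apply the second inequality of (3), with $h=O(M\log(2R))$ and $\ell=O(\log(2MR))$. ∎

## VI. Lower Bounds

Even for unit sizes and $\beta=1$, the optimal ratio is $\Omega(M+\log R)$. One station of capacity $R$ contains paging [4], and $M$ stations of capacity 1 contain slot-heterogeneous paging [6, Theorem 3.3]. We now treat prices and bandwidth. A *shared bandwidth constraint*, as in [1], bounds the total demand that a station serves in one slot.

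**Theorem 3.** Consider two SBSs with capacities at most $R$ and unit-size services. In the worst case over such networks:

(a) every randomized algorithm has ratio $\Omega(\min\{R,\sqrt\beta\})$;

(b) with shared bandwidth constraints, every randomized algorithm has ratio $\Omega(R)$, even for $\beta=1$.

*Proof.* There is a constant $0<c<1$ such that, for every large $N$, some binary linear code of length $N$ has dimension and distance at least $cN$ and is defined by $O(N)$ checks of bounded weight [16].

Build a graph as follows. For each position $i$, join two vertices $(i,0)$ and $(i,1)$. For each check, form a clique on its satisfying assignments. Join each assignment to the vertices $(i,\cdot)$ that contradict it. The graph has $O(N)$ vertices and edges. Its maximum independent sets take one vertex from each pair and each clique, and correspond to the codewords. So do their complements, the minimum vertex covers.

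The services are the vertices. The capacity of SBS 1 is the size of a minimum cover. Requests must be served by an SBS, at zero running cost. An *edge slot* requests both ends of an edge, once each, from users covered by both stations.

- For (a), SBS 1 has price $\beta$, and SBS 2 has price 1 and capacity 1. Take $N=\Theta(\min\{R,\sqrt\beta\})$.
- For (b), SBS 2 can store all services but has bandwidth for one request. SBS 1 has bandwidth for two. Take $N=\Theta(R)$.

In both cases the constants are chosen so that there are at most $R$ vertices. An edge slot can be served exactly when SBS 1 holds an end of the edge.

Fix positions $i_1,\dots,i_\kappa$, with $\kappa\ge cN$, on which a uniform codeword has independent uniform bits. Each phase draws a uniform codeword $z$ and has stages $j=0,\dots,\kappa$. Stage $j$ repeats the following pass $N$ times. The pass issues all edge slots. It then requests, one per slot, the vertices $(i,1-z_i)$ for $i\in\{i_1,\dots,i_j\}$, from a user covered only by SBS 1.

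In stage $j$, either the algorithm makes at least $N$ downloads to SBS 1, or some pass has none. At the start of the first such pass, SBS 1 holds the cover of a codeword that agrees with $z$ on $i_1,\dots,i_j$. With probability $1/2$, that codeword disagrees with $z$ at $i_{j+1}$. At least $cN$ downloads then follow by the end of stage $j+1$. Summing over disjoint pairs of stages, a phase causes $\Omega(N^2)$ expected downloads to SBS 1.

Offline, we keep the cover of $z$ at SBS 1 throughout the phase. This costs $O(\beta N+N^3)=O(\beta N)$ in (a), and $O(N)$ in (b). Repeating independent phases and applying Yao's principle gives ratio $\Omega(N)$. ∎

## VII. Conclusion

For a fixed number of stations, comparable download prices and running costs additive over services, exact integer storage capacities admit a competitive ratio polylogarithmic in the capacity. This holds for arbitrary coverage and service sizes. Widely differing station prices, or exact shared bandwidth, make such a ratio impossible. The optimal exponents remain open, as does an efficient implementation for fixed $M$.

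## Appendix A: Proof of Lemma 1

If $\Delta=0$, follow any strategy that has not quit. Otherwise fix the random bits of all strategies. Let $L_t(\theta)$ be the cost of $\theta$ through request $t$, with $L_0=0$. It can be computed on seeing that request. Put
$$\eta=\varepsilon/\Delta,\qquad\Phi_t=-\eta^{-1}\ln\sum_\theta\pi(\theta)e^{-\eta L_t(\theta)},\qquad\nu_t(\theta)=\pi(\theta)e^{\eta(\Phi_t-L_t(\theta))}.$$
Follow a strategy with law $\nu_t$, coupling consecutive choices maximally. Quit if $\Phi_t=\infty$.

Write $\phi=\Phi_t-\Phi_{t-1}$ and $c(\theta)=L_t(\theta)-L_{t-1}(\theta)$. On the support of $\nu_t$,
$$\nu_{t-1}(\theta)=\nu_t(\theta)e^{\eta(c(\theta)-\phi)}.$$
Summing over $\theta$ and using Jensen's inequality gives $\mathbb E_{\nu_t}c\le\phi$. Since $c\ge0$, we also have $\nu_{t-1}\ge e^{-\eta\phi}\nu_t$. So a switch has probability at most $\eta\phi$, and it costs at most $\Delta$.

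The total expected cost is therefore at most $(1+\varepsilon)\Phi_T$. The Gibbs variational inequality gives $\Phi_T\le\mathbb E_\nu L_T+\mathrm{KL}(\nu\|\pi)/\eta$. Now average over the fixed bits. ∎

## Appendix B: Proof of Lemma 2

Take a dyadic block $B$ of $2^j$ items, a load $y\le(R_1,\dots,R_M)$ and an integer $0\le c\le n$. We build a partial strategy for $B$ whose tuples have load exactly $y$ and distance exactly $c$ from $Z_B$.

For one item, combine the at most $q$ constant strategies with these parameters. For a larger block, consider each of the at most $w(n+1)$ ways to divide $(y,c)$ between its halves. For each division, run the two corresponding strategies in parallel. Then combine all divisions.

Every combination uses Lemma 1 with a uniform prior on at most $e^h$ strategies, $\Delta=2c$ and $\varepsilon=1/\ell$. If a fixed tuple with parameters $(y,c)$ serves all requests, induction bounds the expected cost by $\kappa_jc$, where
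$$\kappa_{-1}=0,\qquad\kappa_j=(1+1/\ell)(\kappa_{j-1}+2h\ell).$$
Finally, combine the strategies for $B=[n]$ over all $y$ and all $c\le\sigma$, with $\Delta=2\sigma$. The cost is at most $\kappa_{\ell+1}\sigma=O(h\ell^2\sigma)$. ∎

## Appendix C: Proof of Lemma 3

***Step 1: Pinning.*** Let $p_k=\Pr[U_k\ne Z_k]$, so $\sum_kp_k\le\sigma$. By concavity,
$$\sum_kH(U_k)\le\sum_kp_k\ln(eq/p_k)\le\sigma h.$$
Put $S_j=B_1\cup\dots\cup B_j$ and $e_j=\mathbb E\,H(U_{B_j}\mid U_{S_{j-1}})$, where the expectation is over the groups. Then $e_1\le\sigma h/G$.

The set $S_j\setminus\{k\}$ is independent of the group of $k$. This and the chain rule give
$$\mathbb E\sum_{k\in B_{j+1}}H(U_k\mid U_{S_j})=\mathbb E\sum_{k\in B_j}H(U_k\mid U_{S_j\setminus\{k\}})\le e_j.$$

Given the groups, $j$ and $U_S$, let $\mu_B$ be the law of $U_B$ and $\bar\mu_B$ the product of its marginals. Put $\tau_B=\mathrm{KL}(\mu_B\|\bar\mu_B)$. For fixed $j$, the last display gives $\mathbb E\tau_{B_{j+1}}\le e_j-e_{j+1}$. By symmetry the same holds for every later group, while $\tau_B=0$ for groups inside $S$. Averaging over $j\in[s]$ gives
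$$\mathbb E\sum_B\tau_B\le Ge_1/s\le\sigma h/s.\tag{4}$$

***Step 2: Exchange.*** Keep the same conditioning and fix a group $B$. Describe $(U_B,\tilde U_B)$ by the unordered pairs $\{U_k,\tilde U_k\}$ and an orientation $o\in\{0,1\}^D$, where $D=d(U_B,\tilde U_B)$. Thus $o$ selects $U_B$, and its complement $\bar o$ selects $\tilde U_B$.

Under $\bar\mu_B\otimes\bar\mu_B$, the orientation is uniform given the pairs. By the chain rule, its true conditional law has expected divergence at most $2\tau_B$ from uniform. Let $\nu$ be its law given both the pairs and $v(U_B)$. This load takes at most $w$ values, so
$$\mathbb E\,\mathrm{KL}(\nu\|\mathrm{unif})\le2\tau_B+h.\tag{5}$$

Marton's inequality [13] states that any law $\nu$ on $\{0,1\}^D$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{D\,\mathrm{KL}(\nu\|\mathrm{unif})/2}$. Apply it to $\nu$ and to the image of $\nu$ under complementation, and glue the two couplings. We obtain $o,o'$, both with law $\nu$, such that
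$$\mathbb E\,d(o',\bar o)\le\sqrt{2D\,\mathrm{KL}(\nu\|\mathrm{unif})}.$$
The orientations $o$ and $o'$ select tuples of equal load. Hence $o'$ selects a hybrid, and $\mathrm{res}_B\le d(o',\bar o)$.

The values of $D$ over all groups sum to $d(U,\tilde U)\le2\sigma$. By Cauchy–Schwarz, (4) and (5),
$$\mathbb E\sum_B\mathrm{res}_B\le\sqrt{4\sigma\,(2\sigma h/s+Gh)}=\sigma\sqrt{12h/s}\le\sigma/16.\qquad∎$$

## Appendix D: Proof of Lemma 5

All counts below are zero at idle nodes.

***Step 1: Contraction.*** Both cases of line 5 of Algorithm 1 give $\sigma'\le2\delta$. Moreover,
$$\delta\le\sum_B\mathrm{res}_B+\sum_{B:\,B\cap F\ne\emptyset}d(U_B,\tilde U_B)+|F|.$$
If $\sigma\le2s^2$, then $\tilde U=U$ and both sums vanish. Otherwise Lemma 3, applied given $(\mathcal G,J(a),P,Y_P)$, bounds the expectation of the first sum by $\sigma/16$.

For the second sum, note that $U$, $\tilde U$ and $F$ depend on the groups only through $S$. Given these objects, $S$ and $j$, the items outside $S$ are independently uniform on $G-j\ge G/2$ groups. So the group of an item of $F\setminus S$ contains at most $1+4s$ disagreements in expectation. Groups inside $S$ contain none. Thus
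$$\mathbb E\sigma'_u\le\mathbb E\sigma_u/8+10s\,\mathbb E|F_u|.$$
Since $\mathrm{Rad}\le n+2\sum_u\mathbb E\sigma'_u$, we obtain
$$\mathrm{Rad}=O\Big(n+h\sum_u\mathbb E|F_u|\Big).\tag{6}$$

***Step 2: Charging.*** Let $m_u$ be the cost of $X$ within $\mathcal T_u$. Let $D_u$ count the items $k$ for which $\tilde X_{u,k}$ is not available throughout $\mathcal T_u$. Episodes of one depth are disjoint, so $\sum_um_u\le\ell n$.

By (I3), at most $m_u$ items lie in $F_u$ because the witness moves. Charge every other $k\in F_u$ to a pair $(p,k)$ given by (2). The first time after $a_p$ at which $\tilde X_{p,k}$ is unavailable lies in $\mathcal T_u\subseteq\mathcal T_p$. So the pair is counted in $D_p$, and it is charged at most once per depth. Therefore
$$\sum_u|F_u|\le\ell n+\ell\sum_uD_u.\tag{7}$$

***Step 3: Failures of a sample.*** For laws $\mu,\nu$ and an event $E$, the variational inequality with test function $-\mathbf 1_E$ gives
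$$(1-1/e)\,\mu(E)\le\nu(E)+\mathrm{KL}(\nu\|\mu).$$
Fix $\mathcal G_u=g$ and condition on $\mathcal H$. Let $\nu$ be the law of $(X_k(a),O)$. Let $\mu$ be the product of its marginals, which is the law of $(\tilde X_k,O)$. Let $E$ be the event that the state becomes unavailable in $\mathcal T$.

If $X_k(a)$ becomes unavailable, then $X$ moves item $k$. Also, $X_k(a)$ is determined by $Y_k$ and $J(a)$. Summing over $k$ and averaging gives
$$\mathbb E[D_u\mid g]\le2\,\mathbb E[m_u\mid g]+2\sum_kI(Y_k;O\mid\mathcal H),\tag{8}$$
where all information is computed given $g$.

For a fixed set $P$, put $\phi(P)=I(Y_P;O\mid J(a),S,U_S)$. This set function is nondecreasing. The marks are independent of the variables in its definition. For $\rho<1$,
$$\frac{d}{d\rho}\mathbb E\,\phi(P(\rho))=\sum_k\mathbb E\big[\phi(P(\rho)\cup\{k\})-\phi(P(\rho)\setminus\{k\})\big]\ge\sum_k\mathbb E\big[\phi(P(\rho)\cup\{k\})-\phi(P(\rho))\big].$$
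For $\rho>1$, both the derivative and the last sum vanish. By the chain rule, the average of the last sum over $\rho\in[0,\Lambda/\sigma]$ is the information sum in (8). That sum is therefore at most $(\sigma/\Lambda)\,\mathbb E\phi(P^*)\le\sigma\iota_u/\Lambda$.

Hence $\sum_u\mathbb ED_u\le2\ell n+2\,\mathrm{Inf}/\Lambda$. Substituting into (7) and (6) proves the lemma. ∎

## Appendix E: Proof of Lemma 6

We use a standard fact about posteriors. Let $N_t$ be the posterior probability, along a filtration, of the realized value of a finite-valued random variable. Conditional on that value, $1/N_t$ is a nonnegative supermartingale. The maximal inequality then gives, for any stopping time $\tau$ and under the same conditioning,
$$\Pr[\exists t\ge\tau:\ \ln N_t<\ln N_\tau-z]\le e^{-z}.\tag{9}$$

Let $\xi$ collect all auxiliary randomness of Algorithm 1, with line 3 implemented by inverse transform from a uniform seed. It is independent of $A$.

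Fix an allowed radius $\sigma\ge1$. Let $Y^\sigma$ consist of the columns of the items whose mark is at most $\Lambda/\sigma$ at some depth. Put
$$L_t=\ln\Pr[Y^\sigma\mid\xi,A_{\le t}].$$
Here and below, probabilities of random variables are evaluated at their realized values. By (1),
$$\mathbb E[-L_0]\le2nh\min\{1,\ell\Lambda/\sigma\}.\tag{10}$$
Fix an internal node $u$ and let $E=\{\sigma_u=\sigma\}$.

***Step 1: A short record.*** On $E$, let $\Pi$ record the following for $p=u$ and for each ancestor $p$ of $u$:

- the numbers $J(a_p)$, $\sigma'_p$ and $\gamma_p$;
- the list of pairs $(k,U_{p,k})$ with $k\in S_p$ and $U_{p,k}\ne Z_{p,k}$.

Off $E$, let $\Pi$ be a blank symbol.

If $\sigma_p\le2s^2$, the list at $p$ has at most $2s^2$ entries. Otherwise, given $j$, each of at most $\sigma_p$ disagreements enters it independently with probability at most $s^2/\sigma_p$. By the Chernoff bound, the list has more than $2s^2$ entries with probability at most $e^{-s^2/3}$. It never has more than $n$.

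Each entry or number takes $O(h)$ nats in a prefix code. Also,
$$H(\mathbf 1_E)\le\Pr[E]\ln(e/\Pr[E])\le h\Pr[E]+e^{-h}.$$
Consequently,
$$H(\Pi)=O(h^3\ell)\Pr[E]+O(1/n).\tag{11}$$

On $E$, every ancestor has radius at least $\sigma$. So $Y^\sigma$ contains all columns revealed at $u$ and above. From $(\xi,Y^\sigma,\Pi)$ and the requests, we can therefore reconstruct the advice from the root downwards. For fixed $(\xi,Y^\sigma,\Pi)$, the times $a=a_u$ and $b=b_u$ are given by stopping rules. Moreover, $\mathcal K=(\xi,Y^\sigma,\Pi,A_{\le a})$ determines $(\mathcal G_u,\Theta_u)$.

***Step 2: Information as a likelihood ratio.*** Put $\psi(O_u)=\prod_{a<t\le b}\Pr[A_t\mid A_{<t}]$. Given $\mathcal G_u$, the time $b$ is a stopping time, so $\psi$ sums to at most 1 over the values of $O_u$.

Now $\iota_u$ is the entropy of $O_u$ given $\mathcal G_u$, minus its entropy given also $\Theta_u$. Bound the first term above by the cross-entropy with $\psi$. Bound the second below by conditioning on $\mathcal K$. This yields
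$$\mathbb E[\mathbf 1_E\,\iota_u]\le\mathbb E\Big[\mathbf 1_E\ln\frac{\Pr[O_u\mid\mathcal K]}{\psi(O_u)}\Big].$$

Let $N_t=\Pr[\Pi\mid\xi,Y^\sigma,A_{\le t}]$. By the stopping property and Bayes' rule, the ratio in the last display equals $e^{L_b-L_a}N_b/N_a$. We have $N_b\le1$. Applying (9) to $\Pi$, with the filtration started at the trivial $\sigma$-field, gives $\mathbb E[-\ln N_a\mid\Pi]\le1-\ln\Pr[\Pi]$ on $E$. Therefore
$$\mathbb E[\mathbf 1_E\,\iota_u]\le\mathbb E[\mathbf 1_E(L_b-L_a)]+H(\Pi)+\Pr[E].\tag{12}$$

***Step 3: Summing over episodes.*** Let $\bar L_t=\max_{t'\le t}L_{t'}$ and $\Delta=\max_t(\bar L_t-L_t)$. Condition on $(\xi,Y^\sigma)$. For each integer $0\le j\le\lceil-L_0\rceil$, let $\tau_j$ be the first time with $L_t\ge-j$.

If $\Delta>z+1$, then for some $j$ the process falls below $L_{\tau_j}-z$ after time $\tau_j$. By (9) and (10),
$$\Pr[\Delta>z+1]\le(2nh+2)e^{-z}.$$
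Integrating over $z\ge4h$ gives $\mathbb E[\mathbf 1_E\Delta]=O(h)\Pr[E]+O(1/n)$.

Next, $L_b-L_a\le\bar L_b-\bar L_a+\Delta$. The process $\bar L$ is nondecreasing and at most zero. So its increments over the disjoint episodes of one depth sum to at most $-L_0$.

Sum (12) over the $n-1$ internal nodes, using (10) and (11):
$$\sum_u\mathbb E[\mathbf 1_{\{\sigma_u=\sigma\}}\iota_u]\le\frac{2h\ell^2\Lambda n}{\sigma}+O(h^3\ell)\sum_u\Pr[\sigma_u=\sigma]+O(1).$$
Multiplying by $\sigma$ and summing over the $\ell+1$ positive radii gives $\mathrm{Inf}=O(h\ell^3\Lambda n+h^3\ell\,\mathrm{Rad})$. ∎
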